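# Kernel SVMs Are a Universal Defense Against Label Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

On clean labels, learners that adapt their features can be superpolynomially more efficient than kernel machines. We prove that an arbitrarily small constant fraction $\eta$ of poisoned labels removes this advantage, whatever the target. The inputs may follow any distribution on the sphere that contains a little high-dimensional noise, and the target may be any classifier in a random orientation. We construct one attack under which no statistical query defense of polynomial complexity beats a plain RBF-kernel support vector machine (SVM) of polynomial size by more than $2\eta+\varepsilon$. The same holds for noisy gradient training of arbitrary networks. As a consequence, a rotation-invariant class can be learned efficiently from statistical queries under label poisoning if and only if it is uniformly noise stable. The SVM needs squared norm $d^{\exp(\tilde O(1/\eta^2))}$ in dimension $d$, and we show that this dependence on $\eta$ is necessary.

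## 1 Introduction

Training labels often come from people whom the learner cannot vet. An attacker among them can mount a *label poisoning* attack, which flips a small fraction of the labels and leaves every input intact. Designing a defense begins with deciding what kind of model to defend.

Much of the literature works with SVMs (Biggio et al., 2011; Xiao et al., 2012). Bal et al. (2025) build their adversarial training defense, FLORAL, on an SVM with the RBF kernel. At the highest poisoning levels of their main experiments, even the undefended SVM is more accurate than the neural baselines. Learning theory suggests that this cannot be a general phenomenon. A network can use an easy part of the target to find features for a hard part (Abbe et al., 2022), and learned features can be superpolynomially better than any fixed kernel (Daniely & Malach, 2020; Barzilai, 2026). One would expect a well-defended network to keep this advantage.

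In this paper, we show that it cannot. The attacker need not hide the easy part of the target. It suffices to make that part point in a slightly wrong direction. There is always a scale at which this is cheap, and a fixed kernel can learn everything that survives.

**Contributions.**

- We prove that under label poisoning the plain RBF SVM matches every statistical query defense, up to a polynomial overhead and an additive error of about twice the budget (Theorem 3.1). The target needs no smoothness, margin or low-dimensional structure.
- We construct one attack, from the dual variables of an SVM, that works against all such defenses and against noisy gradient training (Corollary 1). This is a provable instance of the SVM-based transfer attacks that Bal et al. (2025) propose to study.
- We characterize the rotation-invariant classes that statistical query defenses can learn efficiently with dimension-independent error guarantees (Corollary 2). Earlier optimality theorems for polynomial regression concern the much stronger guarantee of exact agnostic learning.
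- We show that the overhead has essentially the optimal dependence on the budget (Theorem 4.1).

## 2 Problem Statement and Background

Let $d$ be even and let $S$ be the unit sphere in $\mathbb R^d$. All functions are Borel. Norms and inner products of functions on $S$ refer to the uniform probability measure. We write $\operatorname{clip}(t)=\max\{-1,\min\{1,t\}\}$.

**Definition 1** (Diffuse inputs). Let $0<\rho\le1$ and $1\le\Delta\le d-7$. A distribution $\mu$ on $S$ is *$(\rho,\Delta)$-diffuse* if $x\sim\mu$ can be written as
$$x=\sqrt{1-\rho^2}\,a+\rho\,g,$$
where $(a,g)$ is a random orthonormal pair and $\mathbb E[\,|\langle g,e\rangle|^j\mid a\,]\le(j/\Delta)^{j/2}$ for all unit vectors $e$ and integers $j\ge1$.

The law of $a$ is unrestricted. Any distribution becomes diffuse once each point is moved by a small fixed angle in a random direction, even a direction within a $\Delta$-dimensional subspace. The uniform distribution is $(1,d-7)$-diffuse.

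**The target.** Fix any $f:S\to\{\pm1\}$. The clean label of $x$ is $f_W(x)=f(Wx)$, where $W$ is a Haar-random orthogonal matrix. The *error* of a classifier is its probability of disagreeing with $f_W$ under $\mu$.

**The attacker.** An *attack of budget $\eta$* flips the label of $x$ with a probability $u(x)$ satisfying $\mathbb E_\mu u\le\eta$. The function $u$ may depend on $W$ and on the attacker's coins.

**The defense.** We use the statistical query model (Kearns, 1998) with vector-valued queries. A *$(q,\tau)$-defense* adaptively chooses at most $q$ functions $\phi(x,y)$ with values in the unit ball of a separable Hilbert space. For each one it receives a vector within distance $\tau$ of the mean of $\phi$ on poisoned data. It then outputs any classifier. It may be randomized, use unlimited computation, and know $f$ and $\mu$. A clipped gradient of a network of any size is a single query.

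**The SVM.** Let $K(x,x')=\exp(-\|x-x'\|^2/2)$, with reproducing kernel norm $\|\cdot\|_K$. From $n$ poisoned examples, the SVM computes
$$\hat p=\arg\min_p\ \frac1n\sum_{i=1}^n\bigl(1-\tilde y_i\,p(x_i)\bigr)_++\lambda\|p\|_K^2 .\tag{1}$$
It outputs $\operatorname{sign}(\hat p(x)-b)$ with $b$ uniform on $[-1,1]$. Averaged over $b$, its error is $\mathbb E_\mu[1-f_W\operatorname{clip}\hat p]/2$.

**The benchmark.** Let $T_\theta f(x)$ be the average of $f$ over the points at angle $\theta$ from $x$, and put
$$\beta_\theta(f)=\tfrac12\bigl(1-\|T_\theta f\|_1\bigr).$$
This is the Bayes error for predicting $f$ at a uniform point from a copy of that point displaced by angle $\theta$ in a random direction.

## 3 The Decoy Approach

The usual way to defeat statistical queries is to make the labels look independent of the inputs. With a small budget this runs into two obstacles.

1. *The easy part cannot be erased.* If $f$ has substantial low-degree structure, removing it costs a large fraction of the labels.
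2. *The easy part leaks the hard part.* Whatever remains reveals information about $W$. The defense can use it to build better features, and then repeat.

We therefore concede a *decoy* $W_0$ at angle $\theta$ from $W$. We make the labels look as if they had mean $T_\theta f(W_0x)$, which carries no information beyond $W_0$.

A *complex structure* is an orthogonal matrix $J$ with $J^2=-I$. Let $J$ be a uniform one, that is, a Haar-random conjugate of a fixed one, independent of $W$. Define $W_0$ by
$$W=(\cos\theta\,I+\sin\theta\,J)\,W_0 .$$
The first factor is orthogonal, so $W_0$ is Haar-distributed and independent of $J$. For an input $x$ with pair $(a,g)$, set
$$(A,G,X)=(W_0a,W_0g,W_0x),\qquad N=JA,\qquad c=\langle G,N\rangle,\qquad\kappa=\sqrt{1-c^2},$$
$$\hat G=(G-cN)/\kappa,\qquad V=J\hat G,\qquad\omega=(A,G,N).$$
Given $\omega$, the vector $V$ is uniform on the unit sphere $S_\omega$ of $\operatorname{span}(A,G,N)^\perp$, by fact (F3) in Appendix A.1. Since $JG=\kappa V-cA$, the clean label is
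$$F(\omega,V)=f\Bigl(\cos\theta\,X+\sin\theta\bigl(\sqrt{1-\rho^2}\,N-\rho cA+\rho\kappa V\bigr)\Bigr).\tag{2}$$
Its average over $J$ is $m:=\mathbb E[F\mid A,G]=T_\theta f(W_0x)$.

> **Algorithm 1: Decoy attack**
>
> **Input:** $f,W,\mu$, budget $\eta$, and the angle $\theta$ and function $\alpha$ from Lemma 1.
>
> 1. Draw $J$ and compute $W_0$.
> 2. For each training input $x$, draw $(a,g)$ from its conditional law given $x$, and compute $(\omega,V)$.
> 3. Keep the label with probability $\alpha(\omega,V)$. Otherwise replace it by a fresh label of mean $m$.
> 4. If, for this $(W,J)$, the rule in steps 2–3 has overall flip probability above $\eta$, leave all labels clean instead.

Step 3 flips a label with probability $(1-\alpha)(1-Fm)/2$. The resulting label has mean $m+h$, where
$$h=\alpha\,(F-m),\qquad |h|\le2 .$$

**The attacker's capability.** The attacker knows the target and the input distribution. It does not see the defense, its parameters, or the other training points.

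**Which labels are flipped.** The function $\alpha$ solves the dual of a weighted, unregularized SVM with a polynomial kernel on $S_\omega$. Labels with maximal dual variable are never touched. This is the reverse of FLORAL's simulated attacker, which flips the labels with the largest dual variables.

### 3.1 Universality Analysis

Fix an integer $k\ge1$ and $\eta,\varepsilon\in(0,1/2]$, and define
$$\delta=\eta\varepsilon,\qquad\sigma_0=\Bigl(\frac{\rho\delta}{61k}\Bigr)^{2/\delta^2},\qquad\gamma=4\Bigl(\frac{49(k+1)}{\Delta}\Bigr)^{(k+1)/4}.$$
Note that $\sigma_0$ depends on neither $d$ nor $f$. The next three lemmas show that the attack is cheap, that it hides $J$, and that the SVM learns what is left.

**Lemma 1.** *For every $f$ there are $\theta\in(0,\pi/2]$ with $\sin\theta\ge\sigma_0$ and a function $\alpha(\omega,v)\in[0,1]$ such that*

1. $\mathbb E[(1-\alpha)(1-Fm)]/2\le\delta$;
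2. *for every $\omega$, the function $h(\omega,\cdot)$ is orthogonal on $S_\omega$ to all polynomials of degree at most $k$.*

*Proof.* The proof is in Appendix A.2.

**Lemma 2.** *Let $h$ be as in Lemma 1. Let $\phi(x)$ take values in the unit ball of a Hilbert space. It may depend on $W_0$, but not on $J$. Then*
$$\mathbb E_{W_0,J}\bigl\|\mathbb E_{a,g}[\phi(x)\,h(\omega,V)]\bigr\|^2\le\gamma .$$

*Proof.* The proof is in Appendix A.3.

**Lemma 3.** *Let $\psi:S\to[-1,1]$ be within $L^2$ distance $\varepsilon/2$ of a polynomial of degree at most $D$. Put*
$$M=e\,(d+2D)^D,\qquad\lambda=\frac{\varepsilon}{2M},\qquad n\ge\frac{8M}{\varepsilon^3}.\tag{3}$$
*Suppose an attacker sees $W$ and the whole sample and flips at most $\eta' n$ labels in expectation. Then the SVM has expected error at most $(1-\langle f,\psi\rangle)/2+2\eta'+\varepsilon$. If $\mu$ is uniform, this holds for every fixed $W$.*

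*Proof.* The proof is in Appendix A.4.

**Theorem 3.1** (Universality). *Let $\mu$ be $(\rho,\Delta)$-diffuse and let $f:S\to\{\pm1\}$ be arbitrary. There is an angle $\theta$ with $\sin\theta\ge\sigma_0$ for which both statements below hold.*

*(a) Algorithm 1 is an attack of budget $\eta$. Under it, every $(q,\tau)$-defense can be given valid answers for which its expected error is at least*
$$\beta_\theta(f)-\varepsilon-q\gamma/\tau^2 .$$

*(b) Let $D=\lceil4/(\varepsilon\sigma_0^2)\rceil$. Under every attack of budget $\eta$, the SVM with parameters (3) has expected error at most*
$$\beta_\theta(f)+2\eta+\varepsilon .$$

*Proof (sketch).* By Lemma 2, all queries can be answered from $W_0$ alone. The best prediction from $W_0$ has error $\beta_\theta(f)$. The same error is attained by a bounded function that is close to a polynomial of degree $D$, so Lemma 3 applies. Appendix A.5 gives the full proof.

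Suppose that $\rho,\eta,\varepsilon$ are constants, $\Delta\ge d^{\Omega(1)}$, and $q,1/\tau\le d^{O(1)}$. A constant $k$ then makes $q\gamma/\tau^2=o(1)$, and $D$ is constant as well. An SVM of polynomial size, which knows neither $f$ nor $\mu$, is thus within $2\eta+2\varepsilon+o(1)$ of every such defense. Since $D$ is polynomial in $k$, the same holds with "quasi-polynomial" on both sides.

### 3.2 Consequences

Adversarial query answers are not essential. By *noisy gradient training* we mean a procedure with a data-independent initialization and $q$ steps. Each step averages a per-example vector of norm at most one over a batch of $n_0$ distinct examples, adds $\mathcal N(0,\tau^2I)$ noise, and uses the result to update the parameters. The vector may be a clipped gradient of any loss at the current parameters. Batch indices are fixed in advance, and examples may be reused across steps.

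The procedure is *equivariant* if rotating the inputs rotates the output classifier in law. This holds for gradient descent on any network whose input enters through a dense layer with i.i.d. centered Gaussian initialization.

**Corollary 1** (Neural networks). *Under Algorithm 1, noisy gradient training has expected error at least*
$$\beta_\theta(f)-\varepsilon-\frac{\sqrt{q(\gamma+1/n_0)}}{2\tau},$$
*regardless of the number of parameters. If $\mu$ is uniform and the procedure is equivariant, an attack of budget $\eta$ forces the same bound for the fixed target $f$ itself.*

**Corollary 2** (Characterization). *Let $\mu$ be uniform, and for each even $d$ let $\mathcal C_d$ be a class of classifiers closed under orthogonal maps. The following are equivalent.*

1. *For every $\varepsilon>0$ there are $\eta>0$ and $C$ such that, for all large $d$, some $(d^C,d^{-C})$-defense has expected error at most $\varepsilon$ on every target in $\mathcal C_d$, under every attack of budget $\eta$ and all valid answers.*
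2. *For every $\varepsilon>0$ there is $D$ such that, for all large $d$, every $f\in\mathcal C_d$ is within $L^2$ distance $\varepsilon$ of a polynomial of degree at most $D$.*

*When they hold, the SVM with $d^{O_\varepsilon(1)}$ examples has expected error at most $2\eta+\varepsilon$ for every budget $\eta$.*

Both corollaries are proved in Appendix A.6. Condition 2 is the spherical form of uniform noise stability (Benjamini et al., 1999). So the classes that can be defended against label attacks in training are exactly those that are stable under random feature perturbations.

### 3.3 Related Work

**Label poisoning.** Xiao et al. (2012) optimize label flips against a specified SVM. Biggio et al. (2011) defend by correcting the kernel, and Bal et al. (2025) by adversarial training, with an analysis of the stability of their iteration. These works do not compare SVMs with all other defenses.

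**Agnostic learning.** Lemma 3 is a kernel form of $L^1$ polynomial regression (Kalai et al., 2008; Shalev-Shwartz et al., 2011), and we claim no novelty for it. Polynomial regression is known to be optimal among statistical query algorithms for reaching error $\mathrm{OPT}+\varepsilon$ on product and Gaussian inputs (Dachman-Soled et al., 2015; Diakonikolas et al., 2021), and in a smoothed variant (Diakonikolas & Kane, 2026). Those proofs make the labels look independent of the inputs. They apply at small budgets only to targets with almost no low-degree part, such as those of Hsu et al. (2022). For error that merely tends to zero with the budget, there are algorithms much faster than polynomial regression (Awasthi et al., 2017; Diakonikolas et al., 2024). Corollary 2 shows that, at constant budget and accuracy, such gains are never superpolynomial.

The closest lower bound is that of Diakonikolas et al. (2025), which also concedes side information to the learner. It concerns Gaussian multi-index models of bounded surface area, and it assumes that some label noise cancels the relevant conditional moments. Lemma 1 proves that suitable side information and cheap cancelling noise exist for every function.

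**Borrowed tools.** Constructing label noise by linear programming duality follows Dachman-Soled et al. (2015) and Diakonikolas et al. (2021). Fact (F4) is the great-circle argument of Kane (2011). The comparison of noisy gradient trajectories and the use of equivariance follow Abbe & Sandon (2020) and Abbe & Boix-Adserà (2022). The defense in Section 4 refines a direction through conditional moments, in the spirit of Diakonikolas et al. (2025).

## 4 Sharpness

For fixed $k,\rho,\varepsilon$, Theorem 3.1 uses $D=\exp(O(\eta^{-2}\log(1/\eta)))$. This dependence is needed, because a defense can survive about $1/\eta^2$ successive refinements of its features.

**Theorem 4.1.** *Let $\mu$ be uniform. There is an absolute constant $c_0>0$ such that, for all small $\eta$ and all $d$ large in terms of $\eta$, some target $f$ has the following properties.*

*(a) A defense with $q=O_\eta(1)$ and $1/\tau=O_\eta(\sqrt d)$ has error at most $\sqrt\eta$ for every $W$, every attack of budget $\eta$, and all valid answers.*

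*(b) Let $D=\lfloor\exp(c_0/(\eta^2\log(1/\eta)))\rfloor$. The SVM has error at least $c_0$ whenever $\lambda\ge d^{-D}$, even on clean labels and with any sample size.*

*Proof.* The proof is in Appendix B.

Letting $\eta$ tend to zero slowly with $d$ gives a superpolynomial gap. The conclusion of Theorem 3.1 therefore fails without poisoning.

**Limitations.** Our lower bounds cover statistical queries and noisy gradient training, and not all polynomial-time algorithms. Polynomial advantages of feature learning survive, and by Theorem 4.1 they can be very large. The random orientation excludes a pretrained representation that already determines $W$ accurately. We do not bound the attacker's running time.

## 5 Conclusion

We showed that a constant fraction of poisoned labels costs every efficient statistical query defense as much as a constant amount of feature noise at test time, and that the plain RBF SVM essentially attains this limit. Up to polynomial factors, a defense in this setting loses almost nothing by being built on that model. It remains open whether the lower bound extends to all polynomial-time defenses under a standard hardness assumption.

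# Appendix

## A Proofs for the Universality Analysis

### A.1 Preliminaries

**(F1) Coordinates.** A *$d'$-coordinate* is the first coordinate $\zeta$ of a uniform unit vector in $\mathbb R^{d'}$. Its even moments are at most those of $\mathcal N(0,1/d')$, so $(\mathbb E|\zeta|^j)^{1/j}\le\sqrt{j/d'}$ for all integers $j\ge1$. For $d'\ge3$ the density of $|\zeta|$ is nonincreasing, so $|\zeta|$ is stochastically at most uniform on $[0,1]$.

**(F2) Spherical averages.** On the unit sphere of $\mathbb R^{d'}$, $d'\ge3$, consider the operator that averages a function over the points at inner product $t$. It is self-adjoint and multiplies spherical harmonics of degree $\ell$ by
$$P_\ell(t)=\mathbb E\bigl(t+i\sqrt{1-t^2}\,\xi\bigr)^\ell,$$
where $\xi$ is a $(d'-1)$-coordinate. These are the Funk–Hecke and Laplace formulas (Atkinson & Han, 2012, Chapter 2). Hence, for $\ell\ge j$,
$$|P_\ell(t)|\le\mathbb E\bigl(t^2+(1-t^2)\xi^2\bigr)^{j/2}.$$

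**(F3) Complex structures.** For a fixed unit vector $e$, the vector $Je$ is uniform on the unit sphere of $e^\perp$. Given $Je$, the restriction of $J$ to $\operatorname{span}(e,Je)^\perp$ is a uniform complex structure. Both facts hold because the law of $J$ is invariant under conjugation, which acts transitively on complex structures. By induction, for fixed vectors $e_1,\dots,e_j$ and given $Je_1,\dots,Je_j$, the restriction of $J$ to the orthogonal complement of all these vectors is uniform.

**(F4) Clipped polynomials are stable.** If $\deg p\le k$ and $(v,v')$ is a uniform pair at angle $\vartheta$ on a sphere, then
$$\mathbb E|\operatorname{clip}p(v)-\operatorname{clip}p(v')|\le2k\vartheta/\pi .$$
Indeed, on a great circle $p$ is either constant or takes each value at most $2k$ times. So $\operatorname{clip}p$ has total variation at most $4k$ there. The pair can be drawn as the ends of a uniform arc of length $\vartheta$ on a uniform great circle, and this arc carries a fraction $\vartheta/(2\pi)$ of the variation on average.

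### A.2 Proof of Lemma 1

Expectations are over $(\omega,V)$. Write $\sigma=\sin\theta$. Steps 1 and 2 hold for every $\theta$, and Step 3 chooses it.

**Step 1: duality.** Put $r=1-Fm\ge0$, so that $F-m=Fr$. Let $\mathcal P$ be the space of functions $p(\omega,v)$ that are polynomials of degree at most $k$ in $v$, with bounded measurable coefficients depending on $\omega$. Define
$$\Lambda(\alpha,p)=\mathbb E[(1-\alpha)r+\alpha rFp].$$
The set of functions $0\le\alpha\le1$ is convex and weakly compact in $L^2$. The map $\Lambda$ is affine in each argument and weakly continuous in $\alpha$. Under these conditions the minimax theorem (Fan, 1953) gives
$$\min_\alpha\sup_p\Lambda=\sup_p\min_\alpha\Lambda=\sup_p\mathbb E[r\min\{1,Fp\}]\le\sup_p\mathbb E[(F-m)\operatorname{clip}p]=:\Gamma .$$
The inequality uses $\min\{1,Fp\}\le F\operatorname{clip}p$.

Let $\alpha$ be a minimizer. Since $\Gamma\le2$ and $\mathcal P$ is a linear space, $\mathbb E[\alpha rFp]=0$ for all $p\in\mathcal P$. This is property 2 for almost every $\omega$, and we set $\alpha=0$ for the remaining $\omega$. Moreover, $\mathbb E[(1-\alpha)r]\le\Gamma$. It remains to find $\theta$ with $\Gamma\le2\delta$.

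**Step 2: smoothing.** Let $\vartheta=\delta/(2k)$, and let $U$ average over the points of $S_\omega$ at angle $\vartheta$. This operator is self-adjoint, and $Um=m$ because $m$ depends only on $\omega$. For $\psi=\operatorname{clip}p$, fact (F4) gives $\mathbb E|\psi-U\psi|\le\delta/\pi$. Therefore
$$\mathbb E[(F-m)\psi]=\mathbb E[(UF-m)\psi]+\mathbb E[(F-m)(\psi-U\psi)]\le\sqrt{\mathbb E(UF-m)^2}+\delta .$$
As $\mathbb E[UF\mid A,G]=m$, we obtain
$$\Gamma\le\sqrt{\mathcal E(\sigma)}+\delta,\qquad\text{where }\ \mathcal E(\sigma)=\mathbb E(UF)^2-\mathbb E\,m^2 .\tag{4}$$

**Step 3: choosing the scale.** For $t\in[0,2]$, let $s(t)=\mathbb E[f(Y)f(Y')]\in[-1,1]$, where $(Y,Y')$ is a uniform pair in $S$ at Euclidean distance $t$. The orthogonal group is transitive on pairs at a given distance. So every random pair with an orthogonally invariant law satisfies $\mathbb E[f(Y)f(Y')]=\mathbb E\,s(\|Y-Y'\|)$.

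Let $Z_{d'}$ denote the distance between two independent uniform unit vectors in $\mathbb R^{d'}$. We have $\mathbb E(UF)^2=\mathbb E[F(\omega,v)F(\omega,v')]$, where $v,v'\in S_\omega$ are drawn independently at angle $\vartheta$ from $V$. By (2), the two arguments of $f$ have an invariant joint law and lie at distance $\sigma R_1$, where
$$R_1=\rho\,\kappa\sin\vartheta\;Z_{d-4}.$$
Similarly, $\mathbb E\,m^2$ involves two independent points at angle $\theta$ from $X$. They lie at distance $\sigma R_2$, where $R_2=Z_{d-1}$. Thus
$$\mathcal E(\sigma)=\mathbb E[s(\sigma R_1)-s(\sigma R_2)],$$
and the laws of $R_1$ and $R_2$ do not depend on $\sigma$.

On a logarithmic scale, the two terms are translates of one function bounded by $1$. Their integrals cancel except at the ends. For every $L>0$,
$$\int_{-L}^0\mathcal E(e^t)\,dt\le2\,\mathbb E|\log R_1-\log R_2|.\tag{5}$$
By (F1), $\Pr[Z_{d'}\le t]\le t^2/4$ for $t\le1$ and $d'\ge3$. Hence $\mathbb E|\log Z_{d'}|\le\log2+1/8<1$. Also $c$ is a $(d-1)$-coordinate, so
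$$\mathbb E\log(1/\kappa)\le-\tfrac12\int_0^1\log(1-t^2)\,dt<1 .$$
Since $\sin\vartheta\ge\delta/(3k)$ and $3e^3<61$, the right side of (5) is at most $2\log(61k/(\rho\delta))$.

For $L=\log(1/\sigma_0)$ this bound equals $L\delta^2$. So some $\sigma\in[\sigma_0,1]$ has $\mathcal E(\sigma)\le\delta^2$, and (4) gives $\Gamma\le2\delta$. ∎

### A.3 Proof of Lemma 2

Let $(a',g')$ be an independent copy of $(a,g)$. Primes mark the quantities derived from it with the same $W_0$ and $J$. Expanding the square and using $|\langle\phi(x),\phi(x')\rangle|\le1$ bounds the left side of the lemma by
$$\mathbb E\,\bigl|\mathbb E_J[h(\omega,V)h(\omega',V')]\bigr| .$$
Let $\mathcal G$ be generated by $W_0,a,g,a',g'$ and $JA,JA',JG'$. Then $\omega,\omega'$ and $V'$ are $\mathcal G$-measurable. Since $|h|\le2$, the last display is at most
$$2\bigl(\mathbb E\bigl[\mathbb E[h(\omega,V)\mid\mathcal G]^2\bigr]\bigr)^{1/2}=2\bigl(\mathbb E[h(\omega,V_1)h(\omega,V_2)]\bigr)^{1/2},\tag{6}$$
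where $V_1,V_2$ are conditionally independent copies of $V$ given $\mathcal G$.

**Reduction to an inner product.** For an orthogonal matrix $O$, the substitution $(W_0,J)\mapsto(OW_0,OJO^{\mathsf T})$ preserves the law. So the law of $(\omega,V_1,V_2)$ is orthogonally invariant. Given $\omega$ and $t=\langle V_1,V_2\rangle$, the pair $(V_1,V_2)$ is therefore a uniform pair in $S_\omega$ with inner product $t$. The function $h(\omega,\cdot)$ has squared norm at most $4$ and contains only harmonics of degree above $k$. By (F2),
$$\mathbb E[h(\omega,V_1)h(\omega,V_2)]\le4\,\mathbb E(|t|+|\xi|)^{k+1},\tag{7}$$
where $\xi$ is an independent $(d-4)$-coordinate.

**Bounding the inner product.** Let $\Pi=\operatorname{span}(A,A',G',JA,JA',JG')$. This space is $J$-invariant and has dimension at most $6$. Given $\mathcal G$, the map $J$ is determined on $\Pi$, and it is uniform on $\Pi^\perp$ by (F3).

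Split $\hat G=\hat G_\Pi+\hat G_\perp$ along $\Pi$ and $\Pi^\perp$. Then $J\hat G_\Pi$ is determined. The vector $J\hat G_\perp$ is uniform on a sphere of radius at most one in a subspace of dimension at least $d-7$. Hence
$$|t|\le\|\hat G_\Pi\|^2+|\zeta|,$$
where, given $\mathcal G$, $\zeta$ is a $d'$-coordinate with $d'\ge d-7\ge\Delta$.

Since $G=\kappa\hat G+cN$ and $N\in\Pi$, we have $\|G_\perp\|\le\|\hat G_\perp\|$, and so $\|\hat G_\Pi\|\le\|G_\Pi\|$. Since $G\perp A$,
$$\|G_\Pi\|^2=\sum_i\langle g,e_i\rangle^2\le\sum_i|\langle g,e_i\rangle|$$
for at most five orthonormal vectors $e_i$ determined by $(W_0,J,a,a',g')$. These variables are conditionally independent of $g$ given $a$, so Definition 1 applies to each term.

Thus $|t|+|\xi|$ is bounded by a sum of at most seven variables, each of $L^{k+1}$ norm at most $\sqrt{(k+1)/\Delta}$. By Minkowski's inequality, (7) is at most $4(49(k+1)/\Delta)^{(k+1)/2}$. So (6) is at most $\gamma$. ∎

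### A.4 Proof of Lemma 3

Let $p_0$ be the orthogonal projection of $\psi$ onto polynomials of degree at most $D$. Then $\|p_0\|_2\le1$ and $\|\psi-p_0\|_1\le\varepsilon/2$.

On $S$ we have $K(x,x')=e^{-1}\sum_j\langle x,x'\rangle^j/j!$, and each term is positive semidefinite. The kernel $\langle x,x'\rangle^\ell/\ell!$ has eigenvalue $1/(d(d+2)\cdots(d+2\ell-2))$ on harmonics of degree $\ell$. So the eigenvalues of $K$ in degrees up to $D$ are at least $1/M$. Therefore $\|p_0\circ W\|_K^2\le M$.

Because $|\psi|\le1$, we have $(1-yp_0)_+\le1-y\psi+|\psi-p_0|$ for $y=\pm1$. Flipping $y$ changes the right side by at most $2$. Each $Wx_i$ is uniform on $S$. Comparing $\hat p$ with $p_0\circ W$ shows that the optimal value of (1) has expectation at most
$$1-\langle f,\psi\rangle+2\eta'+\varepsilon/2+\lambda M=1-\langle f,\psi\rangle+2\eta'+\varepsilon .$$
The ramp loss $(1-y\operatorname{clip}p)/2$ is at most half the hinge loss, and a flip changes it by at most $1$. So the empirical ramp loss of $\hat p$ on the *clean* labels has expectation at most
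$$(1-\langle f,\psi\rangle)/2+2\eta'+\varepsilon/2 .$$
Comparing $\hat p$ with $p=0$ gives $\|\hat p\|_K^2\le1/\lambda$. The ramp loss is $\frac12$-Lipschitz and $K(x,x)=1$. The Rademacher bound for a kernel ball (Bartlett & Mendelson, 2002), with the contraction inequality, bounds the expected supremum of population minus empirical ramp loss over this ball by $1/\sqrt{\lambda n}\le\varepsilon/2$. The population ramp loss is the error of the SVM.

The randomness of $W$ was used only to make $Wx_i$ uniform, which is automatic when $\mu$ is uniform. ∎

### A.5 Proof of Theorem 3.1

Take $\theta$ and $\alpha$ from Lemma 1.

**(a)** Step 4 of Algorithm 1 enforces the budget. The flip probability of steps 2–3 has mean at most $\delta=\eta\varepsilon$ over $(W_0,J)$. By Markov's inequality, step 4 intervenes with probability at most $\varepsilon$.

Write a query as $\phi(x,y)=\phi_0(x)+y\phi_1(x)$, where $\|\phi_1\|\le1$. Define its *decoy answer* to be
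$$\mathbb E_\mu\bigl[\phi_0(x)+T_\theta f(W_0x)\,\phi_1(x)\bigr].$$
When step 4 does not intervene, the true mean differs from the decoy answer by $\mathbb E_{a,g}[\phi_1h]$. We give the defense the decoy answer whenever it is valid, and the true mean otherwise.

Fix the defense's coins, and consider the run in which it receives only decoy answers. Its queries and its output $H$ depend on $W_0$ but not on $J$. By Lemma 2, Markov's inequality and a union bound, the actual run coincides with this one except with probability $\varepsilon+q\gamma/\tau^2$. Averaging first over $J$, the expected error of $H$ is
$$\tfrac12\bigl(1-\mathbb E[H(x)\,T_\theta f(W_0x)]\bigr)\ge\tfrac12\bigl(1-\|T_\theta f\|_1\bigr)=\beta_\theta(f),$$
because $W_0x$ is uniform. Errors lie in $[0,1]$, so (a) follows.

**(b)** Let $\psi=T_\theta(\operatorname{sign}T_\theta f)$. Then $|\psi|\le1$, and self-adjointness gives $\langle f,\psi\rangle=\|T_\theta f\|_1$. By (F2) and (F1), the $L^2$ distance from $\psi$ to the polynomials of degree at most $D$ is at most
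$$\sup_{\ell>D}|P_\ell(\cos\theta)|\le\mathbb E\,e^{-D\sigma_0^2(1-|\xi|)/2}\le\int_0^1e^{-D\sigma_0^2t/2}\,dt\le\frac{2}{D\sigma_0^2}\le\frac\varepsilon2 .\tag{8}$$
Now apply Lemma 3. ∎

### A.6 Proofs of the Corollaries

**Corollary 1.** Omit step 4 of Algorithm 1, which changes the expected error by at most $\varepsilon$. Compare the real training run with a decoy run, in which each batch average is replaced by its decoy answer before the noise is added. Given $W_0$, the decoy run is independent of $J$ and of the sample. Its expected error is at least $\beta_\theta(f)$, as in A.5.

Condition on $W_0$, $J$ and the sample. By the chain rule, the Kullback–Leibler divergence $\mathrm{KL}(\text{decoy}\,\|\,\text{real})$ between the sequences of noisy vectors is $\sum_{t=1}^q\mathbb E\|v_t\|^2/(2\tau^2)$. Here $v_t$ is the batch average minus the decoy answer, evaluated along the decoy run. Averaging over the conditioning gives $\mathbb E\|v_t\|^2\le1/n_0+\gamma$, by the sampling variance and Lemma 2. By the inequalities of Pinsker and Jensen, the expected total variation distance is at most $\sqrt{q(\gamma+1/n_0)}/(2\tau)$. This proves the first claim.

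If $\mu$ is uniform, the map $(x,\tilde y)\mapsto(Wx,\tilde y)$ turns our data into data for $f$ under a randomized attack of the same budget. For an equivariant procedure it preserves the law of the error. ∎

**Corollary 2.** Assume condition 1. We may take $\varepsilon,\eta\le1/2$. Choose $k=\lceil16C\rceil$, so that $q\gamma/\tau^2\to0$. Theorem 3.1(a) gives $\beta_\theta(f)\le3\varepsilon$ for all large $d$ and all $f\in\mathcal C_d$. The function $\psi$ from A.5 satisfies
$$\|f-\psi\|_2^2\le2\|f-\psi\|_1=4\beta_\theta(f)\le12\varepsilon .$$
By (8), $f$ is within $\sqrt{12\varepsilon}+\varepsilon/2$ of a polynomial whose degree depends on neither $d$ nor $f$. This gives condition 2.

Conversely, assume condition 2. Lemma 3 with $\psi=f$ gives the claim about the SVM. To obtain a defense, run projected subgradient descent on the poisoned population hinge loss over the ball $\|p\|_K^2\le M$. Each subgradient is the mean of the query $-y\,\mathbf 1\{yp(x)<1\}K(x,\cdot)$. After $q$ steps with tolerance $\tau\le1$, the averaged iterate is within $O(\sqrt M(q^{-1/2}+\tau))$ of the minimum, which is at most $2\eta+\varepsilon/2$. Its sign has error at most its hinge loss plus $\eta$. Polynomial $q$ and $1/\tau$ thus give error at most $3\eta+\varepsilon$, which implies condition 1. ∎

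## B Proof of Theorem 4.1

Notation in this appendix is local. Implied constants are absolute unless a subscript says otherwise.

**The target.** Let $\nu=\Theta(1/(\eta^2\log(1/\eta)))$ be odd, with a sufficiently small implied constant. Let $\Phi_0(t)$ be the majority of the $\nu$ *votes* $\operatorname{sign}\sin(8^jt)$, for $0\le j<\nu$.

For $t$ uniform on $[0,2\pi)$, vote $j$ is determined by binary digit $3j+1$ of $t/(2\pi)$. The votes are therefore independent and unbiased. The number $|\sin(8^jt)|$ depends only on later digits, and it is at least $1/\sqrt2$ when digits $3j+2$ and $3j+3$ differ. Averaging over vote $j$ gives
$$\mathbb E[\Phi_0(t)\sin(8^jt)]=\mathbb E\bigl[\mathbf 1\{\text{the other votes tie}\}\,|\sin(8^jt)|\bigr]=\Omega(\nu^{-1/2}).\tag{9}$$

Let $s,z$ be independent standard Gaussians and put $I_\sigma(t)=\mathbb E[\Phi_0(t+\sigma z)\,z]$. Its Fourier coefficient at frequency $\ell$ is that of $\Phi_0$ multiplied by $i\ell\sigma e^{-\ell^2\sigma^2/2}$. For $\sigma\in[8^{-\nu},1]$, choose $0\le j<\nu$ with $8^j\sigma\in[1/8,1]$. By (9), the mean of $|I_\sigma|$ over a period is $\Omega(\nu^{-1/2})$. In particular, $|I_1(t_0)|=\Omega(\nu^{-1/2})$ for some $t_0\in[0,2\pi)$. Define
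$$\Phi(t)=\Phi_0(t+t_0),\qquad f(x)=\Phi(\sqrt d\,x_1).$$
Then $f_W(x)=\Phi(\sqrt d\langle w,x\rangle)$ for an unknown unit vector $w$.

**A signal at every scale.** There is $\epsilon_0=\Theta(\nu^{-1/2})$ such that, for all $\vartheta\in[\arcsin8^{-\nu},\pi/2]$,
$$\mathbb E|I_{\sin\vartheta}(t_0+s\cos\vartheta)|\ge5\epsilon_0 .$$
For $\sin\vartheta\le1/2$ this holds because the density of $s\cos\vartheta$ modulo $2\pi$ is bounded below. For $\sin\vartheta\ge1/2$, the left side is at least
$$\bigl|\mathbb E[\Phi(s\cos\vartheta+z\sin\vartheta)\,z]\bigr|=\sin\vartheta\,|I_1(t_0)|.$$

So for each such $\vartheta$, some test $\chi:\mathbb R\to\{\pm1\}$ makes
$$\mathbb E[\Phi(s\cos\vartheta+z\sin\vartheta)\,\chi(s)\,z]\tag{10}$$
at least $5\epsilon_0$. For fixed $\chi$, (10) is continuous in $\vartheta$. By compactness, there is a finite set of tests, independent of $d$, such that for every $\vartheta$ in the range one of them makes (10) at least $4\epsilon_0$.

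**Proof of (a).** Suppose a unit vector $\hat w$ satisfies $w=\hat w\cos\vartheta+e\sin\vartheta$, with $e\perp\hat w$ a unit vector and $\vartheta$ in this range. For the appropriate test $\chi$, consider
$$v=\sqrt d\;\mathbb E\bigl[\tilde y\,\chi(\sqrt d\langle\hat w,x\rangle)\,x\bigr].$$
Since $\sqrt d\,x$ is isotropic, $\|v\|\le1$.

The pair $\sqrt d(\langle\hat w,x\rangle,\langle e,x\rangle)$ has bounded second moments and converges to $(s,z)$ in total variation. So on clean labels $\langle v,e\rangle\ge3\epsilon_0$ for large $d$, uniformly in $\vartheta$. By Hölder's inequality and (F1) with $j=\lceil\log(1/\eta)\rceil$, an attack changes $\langle v,e\rangle$ by $O(\eta\sqrt{\log(1/\eta)})$. This is at most $\epsilon_0$ by the choice of $\nu$.

One query of tolerance $\epsilon_0/\sqrt d$, followed by projection onto $\hat w^\perp$, therefore gives $\hat v\perp\hat w$ with $\|\hat v\|\le2$ and $\langle\hat v,e\rangle\ge\epsilon_0$. Put $\epsilon_1=8^{-\nu}\epsilon_0/4$. The normalization of $\hat w+\epsilon_1\hat v$ has inner product with $w$ at least
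$$\frac{\cos\vartheta+4\epsilon_1^2}{\sqrt{1+4\epsilon_1^2}}\ge\cos\vartheta+\epsilon_1^2 .$$

The defense starts from two antipodal vectors. It applies this update with every test to every candidate, for $\lceil\epsilon_1^{-2}\rceil+1$ generations, and keeps all candidates. There are $O_\eta(1)$ of them, and one satisfies $\|\hat w-w\|\le2\cdot8^{-\nu}$.

For this candidate, $t=\sqrt d\langle w,x\rangle$ and $t'=\sqrt d\langle\hat w,x\rangle$ differ by at most $\nu8^{-\nu}$, except with probability $2/\nu$. Let $j=\nu-\lceil2\log_8\nu\rceil$. The first $j$ votes change only on a grid of mesh $\pi8^{-j}$. The density of $t$ modulo $2\pi$ is bounded above. Hence these votes agree at $t+t_0$ and $t'+t_0$, except with probability $O(1/\nu)$. The remaining $O(\log\nu)$ votes can affect the majority with probability $O(\log\nu/\sqrt\nu)$.

So $\Phi(\sqrt d\langle\hat w,x\rangle)$ has error $O(\eta\log^{3/2}(1/\eta))$. Selecting a candidate by querying its poisoned error to within $\eta$ adds at most $4\eta$. The total is below $\sqrt\eta$ for small $\eta$.

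**Proof of (b).** By symmetry take $W=I$. Let $j=\lfloor\nu/2\rfloor$, and let $(x,x')$ be a uniform pair at angle $\vartheta=8^{-j}$. Then $\sqrt d(x_1,x_1')$ converges in total variation to a standard Gaussian pair with correlation $\cos\vartheta$.

Split $[-t_0,2\pi-t_0)$ into $8^j$ equal intervals. On each of them the first $j$ votes are constant, and the others are independent and unbiased. By the central limit theorem, on a constant fraction of the intervals both values of $\Phi$ occupy a constant fraction of the length. On the square of each interval, the Gaussian pair has density $\Omega(1/\vartheta)$. Summing over the intervals gives
$$\mathbb E|f(x)-f(x')|\ge c_1$$
for an absolute constant $c_1>0$ and all large $d$.

For $c_0$ and $\eta$ small enough, $D\le c_18^j/2$. By (F4) and the triangle inequality, every polynomial $p$ of degree at most $D$ then satisfies $\|f-\operatorname{clip}p\|_1\ge c_1/4$.

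Finally, the SVM solution satisfies $\|\hat p\|_K^2\le1/\lambda\le d^D$. The kernel $K$ has trace one, and each space of harmonics of degree above $D$ has dimension $\Omega_D(d^{D+1})$. The eigenvalues of $K$ in those degrees are thus $O_D(d^{-D-1})$. So $\hat p$ is within $L^2$ distance $O_D(d^{-1/2})$ of a polynomial of degree at most $D$. The error $\|f-\operatorname{clip}\hat p\|_1/2$ is therefore at least $c_1/8-o(1)\ge c_0$. ∎
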